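# Least-Squares Pricing under Misspecified Demand: Consistency with Nearly Linear Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated least squares is a standard method for learning a price online. The seller fits a line to all past sales, charges the price that is best for this line, and adds a vanishing perturbation to keep learning. When demand is linear, the regret of this method is of order $\sqrt T$ up to a logarithmic factor. Real demand curves are not linear, and the known guarantees for nonlinear demand require the seller to discard old data and the curve to satisfy a curvature condition. In this work, we determine how the method behaves when all data are kept. We prove that the price converges almost surely to the true optimum for every smooth demand curve with unimodal revenue, with no curvature condition. We then prove that the convergence is extremely slow. If the optimum is nondegenerate and the demand curve has nonzero curvature there, however small, then under Gaussian noise the expected regret is at least of order $T/(\log T)^{c}$, for every rule whose perturbations decay polynomially. Reweighting the past observations restores $O(\sqrt T)$ regret.

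## 1 Introduction

Dynamic pricing is a bandit problem with a continuum of arms. In each period a seller posts a price and observes a noisy demand, whose mean is an unknown function of the price. The goal is a high cumulative revenue. The seller has to vary the price to learn how demand responds, but loses revenue whenever the price is away from the optimum.

The simplest approach alternates between estimation and optimization. A linear demand model is fitted to the sales history by least squares, and the next price maximizes the fitted revenue. Without exploration, such rules can settle on a wrong decision (Lai and Robbins, 1982). Small perturbations repair this defect and give nearly optimal regret when the model is correct (den Boer and Zwart, 2014; Keskin and Zeevi, 2014).

A linear model is, however, only a convenience. Besbes and Zeevi (2015) discovered that it can still lead to the optimal price, with regret $O(\sqrt T\log^2T)$, because a line fitted to nearby prices approximates the tangent of the demand curve. Their theorems require a curvature condition, and they concern an algorithm that fits the line to the latest batch of data only. To our knowledge, it has remained open whether the usual algorithm, which keeps all of its data, is consistent under nonlinear demand and whether it retains its regret guarantee. The difficulty is a circular dependence. The fitted line is a tangent only if the prices converge, and the limit is correct only if the fitted line is a tangent.

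We answer both questions. Our contributions are the following:

- We prove that least-squares pricing on the full history converges almost surely to the optimal price whenever the revenue is unimodal. This covers demand curves whose optimum is unstable for the batch algorithm.
- We prove that its expected regret is $\Omega(T/(\log T)^c)$ for every such curve with a nondegenerate optimum at which the second derivative of demand is nonzero. The bound holds for all polynomially decaying perturbations, including adaptive ones.
- We show that the loss is caused by the weights that least squares assigns to past data. With other weights, the same linear model and the same greedy rule have regret $O(\sqrt T)$.

### 1.1 Related Works on Misspecified Pricing

The closest work is Besbes and Zeevi (2015), which we describe in Section 2.4. Light and Wang (2026) study local linear fits by competing sellers, under a stability condition that also involves the curvature of demand. Our consistency theorem needs no condition of this kind.

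Other works consider different sources of misspecification. In Nambiar, Simchi-Levi and Wang (2019), the effect of covariates is misspecified, but demand is linear in the price. In Cooper, Homem-de-Mello and Kleywegt (2015) and Baek, Farias and Wu (2026), the model omits the prices of competitors.

Our lower bound is also distinct from the incomplete learning found by Lai and Robbins (1982) and den Boer and Zwart (2014). As in those works, an atypical initial sample starts the bad behavior. There, the failure is due to a lack of exploration, and perturbations remove it. Here it occurs with the perturbations that are optimal for linear demand, and along paths that do converge to the optimal price.

## 2 Preliminaries

### 2.1 Problem Formulation

At each time $t$, the seller chooses a price $p_t$ in $P=[p_l,p_h]$, where $0<p_l<p_h$, and observes
$$Y_t=\lambda(p_t)+\varepsilon_t .$$
The demand curve $\lambda$ is twice continuously differentiable, with $\lambda>0$ and $\lambda'<0$ on $P$. The errors $\varepsilon_t$ are i.i.d., centered and $\sigma$-sub-Gaussian. Let $\mathcal F_t$ contain the history up to and including the choice of $p_{t+1}$, which may be randomized. Then $\varepsilon_{t+1}$ is independent of $\mathcal F_t$.

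The revenue is $R(p)=p\lambda(p)$, its maximizer is $p^*$, and the regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\{R(p^*)-R(p_t)\}.$$

### 2.2 Notations

We write $\Pi$ for the projection onto $P$ and $\|x\|_M^2=x^TMx$. Let
$$s(x,y)=-\int_0^1\lambda'(y+v(x-y))\,dv,$$
so that $-s(x,y)$ is the slope of the chord of $\lambda$ between $x$ and $y$. The function $s$ is continuously differentiable and takes values in $[b_-,b_+]$, where $b_-=\min|\lambda'|$ and $b_+=\max|\lambda'|$.

The averages of $p_i$ and $\lambda(p_i)$ over $i\le t$ are $\bar p_t$ and $\bar\lambda_t$. We set
$$J_t=\sum_{i\le t}(p_i-\bar p_t)^2,\qquad V_t=J_t/t,\qquad G_t=tJ_t=\sum_{i<j\le t}(p_i-p_j)^2 .$$
The constants $C$, and those implicit in $O(\cdot)$, depend only on $\lambda$, $P$, $\sigma$ and the fixed inputs of the algorithm.

### 2.3 Least-Squares Pricing Algorithm for Linear Demand

> **Algorithm 1** Least-squares pricing
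>
> 1. Fix prices $p_1\ne p_2$ and tolerances $\delta_t\ge0$. Observe $Y_1$ and $Y_2$.
> 2. For $t=2,3,\dots$:
>    - **Estimation:** fit a line $\hat\ell_t$ to $(p_i,Y_i)_{i\le t}$ by ordinary least squares.
>    - **Optimization:** take $\hat p_t\in\arg\max_{p\in P}\,p\,\hat\ell_t(p)$.
>    - **Exploration:** charge any $p_{t+1}\in P$ with $|p_{t+1}-\hat p_t|\le\delta_t$, and observe $Y_{t+1}$.

We leave the exploration step unspecified so as to cover the usual devices. Constrained iterated least squares (Keskin and Zeevi, 2014) keeps $|p_{t+1}-\bar p_t|$ above a multiple of $t^{-1/4}$. It has $\delta_t=O(t^{-1/4})$ and $J_t=\Omega(\sqrt t)$, and its regret under linear demand is $O(\sqrt T\log T)$. Controlled variance pricing (den Boer and Zwart, 2014) keeps $J_t$ above a power of $t$ by excluding a shrinking interval around $\bar p_t$. We omit the safeguards in these papers that use prior knowledge of the true coefficients. A third device is *dithering*, $p_{t+1}=\Pi(\hat p_t\pm\delta_t)$ with independent fair signs.

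### 2.4 Misspecification of the Demand Model

The price that is best for the tangent of $\lambda$ at $p$ is $\{p+\lambda(p)/|\lambda'(p)|\}/2$. An interior optimum $p^*$ is a fixed point of this map, and the derivative of the map there is
$$\kappa=\frac{\lambda(p^*)\lambda''(p^*)}{2\lambda'(p^*)^2}=\frac{p^*\lambda''(p^*)}{2b^*},\qquad b^*=|\lambda'(p^*)|=\frac{\lambda(p^*)}{p^*}.$$
The batch algorithm of Besbes and Zeevi (2015) is a noisy iteration of this map. They assume $\lambda|\lambda''|/(2\lambda'^2)<1$ on $P$, which makes the map a contraction, and prove convergence in probability. Since $R''(p^*)=-2b^*(1-\kappa)$, a nondegenerate optimum only guarantees $\kappa<1$. When $\kappa<-1$, the fixed point is repelling.

### 2.5 Compatibility of the Fitted Line with the Revenue

The residuals of a fitted line are orthogonal to the price. Hence the line reproduces the average revenue of the data exactly, however poorly it fits the demand. This property plays a role similar to that of compatible function approximation in Sutton et al. (1999).

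For a line $\ell(x)=\alpha-\beta x$ with $\beta>0$, we call $g=\alpha/(2\beta)$ its *vertex*, so that $\ell(x)=\beta(2g-x)$. The best price for this line is $q=\Pi(g)$, and
$$q\ell(q)-y\ell(y)=\beta\{(y-g)^2-(q-g)^2\}\ge\beta(q-y)^2\qquad(y\in P).\tag{1}$$

**Lemma 1.** *Let $\nu$ be a finite measure on $P$ that is not concentrated at one point. Let $\bar p,\bar\lambda,\bar R$ be the $\nu$-averages of $y,\lambda(y),R(y)$, and let $V$ be the variance of $y$. Let $\ell$ be the least-squares line of $\lambda$ under $\nu$. Then*
$$\beta=\frac{\iint(x-y)^2s(x,y)\,d\nu\, d\nu}{\iint(x-y)^2\,d\nu\, d\nu}\in[b_-,b_+],\qquad g=\frac12\Big(\bar p+\frac{\bar\lambda}{\beta}\Big),\tag{2}$$
$$q\ell(q)\ge\bar R+\beta V.\tag{3}$$
*Moreover, let $\tilde p=\bar R/\bar\lambda$ be the sales-weighted average price. For every $p$,*
$$\beta\int(p-y)(2g-y)\,d\nu(y)=\int(p-y)\lambda(y)\,d\nu(y)=(p-\tilde p)\int\lambda\,d\nu.\tag{4}$$

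*Proof.* Equation (2) is the classical pairwise formula for the slope, together with $\ell(\bar p)=\bar\lambda$. The normal equations say that $\int(\lambda-\ell)f\,d\nu=0$ for every affine $f$. Taking $f(y)=y$ and averaging (1) gives (3). Taking $f(y)=p-y$ gives (4). ∎

## 3 Analysis of the Algorithm

### 3.1 Update Formulas

Let $\ell_t$ be the least-squares line of the noiseless points $(p_i,\lambda(p_i))_{i\le t}$, at the prices actually charged. Let $-\beta_t$ be its slope, $g_t$ its vertex and $q_t=\Pi(g_t)$. We define
$$w_t=p_{t+1}-q_t,\quad e_t=p_{t+1}-\bar p_t,\quad \gamma_t=1-J_t/J_{t+1},\quad \rho_t=\lambda(p_{t+1})-\ell_t(p_{t+1}).$$
Noise and exploration affect the sequence $\ell_t$ only through $w_t$.

**Lemma 2.** *We have $J_{t+1}-J_t=\frac t{t+1}e_t^2$ and $G_{t+1}-G_t=\sum_{i\le t}(p_{t+1}-p_i)^2$. Moreover,*
$$\beta_{t+1}-\beta_t=\gamma_t\{s(p_{t+1},\bar p_t)-\beta_t\}+O(|e_t|/t),\tag{5}$$
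$$\ell_{t+1}(x)-\ell_t(x)=\frac{\rho_t}{G_{t+1}}\sum_{i\le t}(p_{t+1}-p_i)(x-p_i),\tag{6}$$
$$g_{t+1}-g_t=\frac{\rho_t}{2\beta_{t+1}G_{t+1}}\sum_{i\le t}(p_{t+1}-p_i)(2g_t-p_i).\tag{7}$$

*Proof.* The first two identities are elementary. The update of a sample covariance gives
$$\beta_{t+1}J_{t+1}=\beta_tJ_t-\tfrac t{t+1}e_t\{\lambda(p_{t+1})-\bar\lambda_t\}.$$
By Taylor's theorem, $\bar\lambda_t=\lambda(\bar p_t)+O(V_t)$. So the term in braces is $-s(p_{t+1},\bar p_t)e_t+O(V_t)$, and (5) follows. Equation (6) is the recursive least-squares formula, with the Gram matrix of determinant $G_{t+1}$ inverted explicitly. Evaluating it at $x=2g_t$ gives (7). ∎

Let $u_i=(1,p_i)^T$, $A_t=\sum_{i\le t}u_iu_i^T$ and $S_t=\sum_{i\le t}\varepsilon_iu_i$.

**Lemma 3.** *Under Algorithm 1,*
$$|w_t|\le\delta_t+C\|S_t\|_{A_t^{-1}}J_t^{-1/2}.\tag{8}$$
*For $n\ge0$ and $\eta\in(0,1)$, with probability at least $1-\eta$ given $\mathcal F_n$,*
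$$\|S_t-S_n\|^2_{A_t^{-1}}\le C\log(t/\eta)\quad\text{for all }t\ge\max(n,2).\tag{9}$$

*Proof.* The smallest eigenvalue of $A_t$ is at least $\det A_t/\operatorname{tr}A_t\ge J_t/C$. The coefficients of $\hat\ell_t-\ell_t$ are $A_t^{-1}S_t$, whose norm is therefore at most $C\|S_t\|_{A_t^{-1}}J_t^{-1/2}$. If this norm is below $b_-/2$, the vertex is a Lipschitz function of the coefficients and (8) follows. Otherwise (8) holds because $P$ is bounded.

Let $B_t=I+A_t-A_n$. By Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011), with conditional probability at least $1-\eta$ we have $\|S_t-S_n\|^2_{B_t^{-1}}\le\sigma^2\log(\det B_t/\eta^2)$ for all $t\ge n$. Since $A_2$ is positive definite, $B_t\preceq CA_t$. Together with $\det B_t\le Ct^2$, this gives (9). ∎

### 3.2 Asymptotic Properties

We use the following assumptions.

**Assumption 1.** The optimum $p^*$ is interior, with $R'>0$ on $[p_l,p^*)$ and $R'<0$ on $(p^*,p_h]$.

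**Assumption 2.** $\delta_t\to0$, and $J_t/\log t\to\infty$ almost surely.

**Assumption 3.** $R''(p^*)<0$ and $\lambda''(p^*)\ne0$. Equivalently, $\kappa<1$ and $\kappa\ne0$.

Assumption 1 excludes spurious stationary points of the revenue. Assumption 2 holds for constrained iterated least squares and for controlled variance pricing, and it is used only for consistency. Assumption 3 is used only for the lower bound. It allows $\lambda$ to be arbitrarily close to a line.

We study the prices through rescaled limits, as in the dynamical approach to stochastic approximation (Benaïm, 1999). For a sequence $n_k\to\infty$, let $\nu^k_\tau$ put mass $1/n_k$ on each $p_i$ with $i\le\tau n_k$. The total variation of $\nu^k_\tau-\nu^k_{\tau'}$ is at most $|\tau-\tau'|+1/n_k$. By a diagonal argument, a subsequence converges weakly for every $\tau\ge0$. The limit $\nu_\tau$ has mass $\tau$ and increases with $\tau$. We call it a *limit path*.

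Let $\tau_0$ be the infimum of the $\tau$ for which $\nu_\tau$ is not concentrated at one point. The path is *constant* if $\tau_0=\infty$. The next two lemmas are deterministic. They assume Assumption 1, $w_t\to0$ and $J_t\to\infty$.

**Lemma 4.** *On a nonconstant limit path, $\nu_\tau/\tau$ converges to a point mass at some $x_0$ as $\tau\downarrow\tau_0$, and to a point mass at some $x_\infty$ as $\tau\to\infty$. Moreover, $R(x_\infty)>R(x_0)$.*

We call $x_0$ the *origin* and $x_\infty$ the *endpoint* of the path.

*Proof.* For $\tau>\tau_0$ we use the notation of Lemma 1 for $\nu_\tau$, and we let $G>0$ be the determinant of its Gram matrix. The moments of $\nu^k_\tau$ converge locally uniformly in $\tau$. Since $w_t\to0$, the price at time $\lfloor\tau n_k\rfloor+1$ converges to $q(\tau)$, locally uniformly on $(\tau_0,\infty)$. Thus $\nu_\tau$ grows by adding mass at unit rate at the point $q(\tau)$.

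Put $r=\lambda(q)-\ell(q)$ and $Q=\int(q-y)\lambda(y)\,d\nu_\tau(y)$. Differentiating the normal equations gives the continuous versions of (6) and (7). With (4), we obtain for almost every $\tau$
$$g'=\frac{rQ}{2\beta^2G},\qquad Q'=q'\int\lambda\,d\nu_\tau,\qquad r'=\{\lambda'(q)+\beta\}q'-\frac rG\int(q-y)^2d\nu_\tau .$$
These functions are locally Lipschitz, and $|q'|\le|g'|$. On compact subintervals, $|Q'|$ is therefore at most a multiple of $|Q|$, and $|r'|$ is at most a multiple of $|r|$. By Grönwall's inequality, each of $Q$ and $r$ is always positive, always negative or always zero. Hence $g$ and $q$ are monotone.

Let $x_1$ and $x_\infty$ be the limits of $q$ at $\tau_0$ and at $\infty$. Let $x_0$ be the atom of $\nu_{\tau_0}$ if $\tau_0>0$, and let $x_0=x_1$ otherwise. This proves the first claim.

Suppose that $r\ge0$. By (3),
$$\tau\bar R'=R(q)-\bar R\ge q\ell(q)-\bar R\ge\beta V>0.$$
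So $\bar R$ increases strictly from $R(x_0)$ to $R(x_\infty)$.

Suppose that $r<0$. The price $\tilde p$ moves from $x_0$ to $x_\infty$, and $\tilde p'=\lambda(q)(q-\tilde p)/\int\lambda\,d\nu_\tau$ has the sign of $Q$. If $Q=0$, then $q=\tilde p=x_0$ and the path is constant, which is excluded. If $Q>0$, then $\tilde p$ increases strictly and $q$ is nonincreasing, so $x_0<x_\infty\le x_1$. If $Q<0$, then similarly $x_1\le x_\infty<x_0$.

In both cases $x_1\ne x_0$, so $\tau_0>0$. As $\tau\downarrow\tau_0$, the pairs that contain exactly one point from the atom $\nu_{\tau_0}$ dominate (2). Hence $\ell$ converges to the chord of $\lambda$ between $x_0$ and $x_1$, and $x_1$ is the best price for this chord. By (1), $R(x_1)>R(x_0)$. Since $x_\infty\ne x_0$ lies between $x_0$ and $x_1$, Assumption 1 gives $R(x_\infty)>R(x_0)$. ∎

Let $\mathcal C$ be the set of $x$ such that $(x,0)$ is a cluster point of $(\bar p_t,V_t)$. Cluster sets are closed. So $\mathcal C$ is compact, and it contains the origin and endpoint of every nonconstant path and the location of every constant path. In particular it is nonempty.

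**Lemma 5.** *Every $x\in\mathcal C\setminus\{p^*\}$ is the endpoint of a nonconstant limit path.*

This lemma rules out a slow drift that the limit paths would not detect. We prove it in Section A of the Supplementary Material.

**Theorem 1 (Consistency).** *Under Assumptions 1 and 2, Algorithm 1 satisfies $p_t\to p^*$ almost surely. In particular, $\mathbb E[\mathrm{Reg}(T)]=o(T)$.*

*Proof.* By Lemma 3 and Assumption 2, almost surely $w_t\to0$ and $J_t\to\infty$. Fix such a realization.

Let $x$ minimize $R$ over $\mathcal C$. If $x\ne p^*$, Lemmas 5 and 4 give a point of $\mathcal C$ with smaller revenue. Hence $\mathcal C=\{p^*\}$. By Lemma 4, all limit paths are then constant, so $\bar p_t\to p^*$ and $V_t\to0$. It follows that the average revenue tends to $R(p^*)$ and that the sales-weighted price $\tilde p_t$ tends to $p^*$.

Fix $\omega>0$, and let $t$ be large with $|q_t-p^*|\ge\omega$. By (3), $p_{t+1}\ell_t(p_{t+1})\ge R(p^*)-o(1)>R(p_{t+1})$, so $\rho_t<0$. By (7) and (4), the sign of $g_{t+1}-g_t$ is opposite to that of $p_{t+1}-\tilde p_t$. Thus $g_t$ moves toward $p^*$.

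The steps of $g_t$ tend to zero by (2) and (5). Also, $|q_t-p^*|<\omega$ infinitely often, since $(\bar p_t,V_t)\to(p^*,0)$. Therefore $\limsup|q_t-p^*|\le\omega$. As $\omega$ is arbitrary, $p_t\to p^*$. The last claim follows by dominated convergence. ∎

### 3.3 Regret Lower Bound

We first describe the mechanism. Suppose that nearly all past prices are close to some $y\ne p^*$. When exploration reveals that the fitted slope is wrong, the price jumps to a point $F(y)$ that is best for the chord between $y$ and $F(y)$. Further sales at $F(y)$ confirm this chord, and its weight in (2) far exceeds that of the perturbations. The price therefore stays at $F(y)$ until $\log t$ has grown by a constant factor. Each jump reduces the error by a constant factor only, and there are $O(\log\log T)$ jumps before time $T$.

To define $F$, let
$$X_y(b)=\Pi\big(\{y+\lambda(y)/b\}/2\big),\qquad H_y(b)=s(X_y(b),y)-b .$$
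Here $X_y(b)$ is the best price for the line through $(y,\lambda(y))$ with slope $-b$.

**Lemma 6.** *Under Assumptions 1 and 3, there is $h>0$ such that, for $y$ near $p^*$, the function $H_y$ has a zero $b_y$ with*
$$h\le\frac{H_y(b)}{b_y-b}\le C\qquad(b\in[b_-,b_+],\ b\ne b_y).$$
*The map $F(y)=X_y(b_y)$ is continuously differentiable near $p^*$, with $F(p^*)=p^*$ and $F'(p^*)=\kappa/(2-\kappa)$.*

For $a\in(0,1/4]$ and $\kappa^+=\max(\kappa,0)$, we set
$$\zeta=\frac{|\kappa|}{2(2-\kappa)}\in\Big(0,\frac12\Big),\qquad\theta=\min\Big\{\frac a8,\frac{1-\kappa^+}2\Big\},\qquad c_0=\frac{2\log\zeta}{\log(1-\theta)} .$$

**Lemma 7.** *Suppose that Assumptions 1 and 3 hold, and let $K'>0$. There are $\theta',d_0>0$ with the following property. Call a time $n$ stalled if*
$$V_n\le n^{-\theta}\quad\text{and}\quad n^{-\theta'}\le|\bar p_n-p^*|\le d_0 .$$
*If $n$ is stalled and the price sequence satisfies*
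$$|w_t|\le K't^{-a}V_t^{-1/2}\quad\text{for all }t\ge n,\tag{10}$$
*then for all $T\ge n$,*
$$\frac1T\sum_{t\le T}(p_t-p^*)^2\ge\zeta^2(\bar p_n-p^*)^2\Big(\frac{\log n}{\log T}\Big)^{c_0}.$$

Both lemmas are deterministic. Their proofs are in Sections B and C of the Supplementary Material.

**Theorem 2 (Nearly Linear Regret).** *Suppose that Assumptions 1 and 3 hold and that $\delta_t\le Kt^{-a}$ for some $K>0$ and $a\in(0,1/4]$.*

*(a) Suppose that the noise has full support, as Gaussian noise does. There is $c>0$ such that, with positive probability, $\mathrm{Reg}(T)\ge cT/(\log T)^{c_0}$ for all $T\ge2$. Hence*
$$\mathbb E[\mathrm{Reg}(T)]=\Omega\big(T/(\log T)^{c_0}\big).$$

*(b) For any noise allowed in Section 2.1, there are $c,d_1>0$ with the following property. Fix $y$ with $0<|y-p^*|\le d_1$. Suppose that the seller charges $p_3=\dots=p_n=y$ and follows Algorithm 1 from $t=n$ on. If $n$ is large enough, then with probability at least $1-1/n$,*
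$$\mathrm{Reg}(T)\ge c\,(y-p^*)^2\,T\,(\log n/\log T)^{c_0}\quad\text{for all }T\ge n .$$

*Proof.* By Assumptions 1 and 3, $R(p^*)-R(p)\ge(p-p^*)^2/C$ on $P$. So it suffices to verify the hypotheses of Lemma 7. In both parts $K'$ will not depend on $y$ or $n$, so we may fix $d_0$ first.

(b) Let $d_1=d_0/2$. We have $V_n=O(1/n)$ and $\bar p_n=y+O(1/n)$, so $n$ is stalled when it is large. The bound (9) holds for any adapted prices. With $\eta=1/n$, it gives $\|S_t\|^2_{A_t^{-1}}\le C\log t$ for all $t\ge n$. Since $V_t$ is bounded, (8) implies (10).

(a) Take $y$ with $|y-p^*|=d_0/2$. The line $\ell^\circ(x)=\lambda(y)(2-x/y)$ has vertex $y$ and agrees with $\lambda$ at $y$. Because the noise has full support, the event
$$E_n=\{|Y_t-\ell^\circ(p_t)|\le1/n\text{ for all }t\le n\}$$
has positive probability. On $E_n$, the coefficients of $\hat\ell_t-\ell^\circ$ are $O(n^{-1/2})$ for $2\le t\le n$, because $A_t\succeq A_2$. Hence $|p_t-y|\le Ct^{-a}$ for $t\le n$. This gives $V_n\le Cn^{-2a}$ and $|\bar p_n-y|\le Cn^{-a}$. We fix $n$ large enough to be stalled on $E_n$.

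On $E_n$ we also have $|\varepsilon_t|\le1/n+C|p_t-y|$ for $t\le n$. So for $t\ge n$,
$$\|S_n\|^2_{A_t^{-1}}\le\|S_n\|^2_{A_n^{-1}}\le\sum_{i\le n}\varepsilon_i^2\le Cn^{1-2a}.$$
Given $\mathcal F_n$, (9) holds with $\eta=1/2$ with probability at least $1/2$. Then $\|S_t\|_{A_t^{-1}}\le Ct^{1/2-a}$ for all $t\ge n$, and (8) implies (10). For $2\le T<n$, we use $\mathrm{Reg}(T)\ge\mathrm{Reg}(2)>0$. ∎

Dithering with larger perturbations does not help, because the perturbations are themselves costly.

**Corollary 1.** *Suppose that Assumptions 1 and 3 hold and that the noise has full support. For every nonincreasing sequence $\delta_t$, dithering satisfies*
$$\limsup_{T\to\infty}\frac{\log\mathbb E[\mathrm{Reg}(T)]}{\log T}=1 .$$

*Proof.* The two possible values of $p_{t+1}$ differ by at least $\min(\delta_t,p_h-p_l)$. Hence $\mathbb E[\mathrm{Reg}(T)]\ge(T-2)\min(\delta_T,p_h-p_l)^2/C$. A regret of $O(T^{1-\epsilon})$ would force $\delta_t=O(t^{-\epsilon/2})$, contradicting Theorem 2(a). ∎

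## 4 Proposed Modification

By (2), least squares averages the slopes of all chords, and it gives the largest weights to the longest ones. These are the chords that can differ most from a tangent. Algorithm 2 averages short chords only.

> **Algorithm 2** Pricing with averaged short chords
>
> 1. Fix $x_1\in P$ and $k\ge1$. Set $\delta_i=\frac12(p_h-p_l)i^{-1/4}$ and $\eta_i=k/(i+k-1)$.
> 2. For $i=1,2,\dots$:
>    - **Exploration:** charge $x_i$, and then a feasible price among $x_i\pm\delta_i$. Let $\hat L_i$ be the line through the two observations.
>    - **Estimation:** set $\hat\ell_i=(1-\eta_i)\hat\ell_{i-1}+\eta_i\hat L_i$.
>    - **Optimization:** take $x_{i+1}\in\arg\max_{p\in P}\,p\,\hat\ell_i(p)$.

The proof below shows that this is a recursion of the type of Kiefer and Wolfowitz (1952), for which $\sqrt T$ regret is known (Cope, 2009). We include it to show that neither the linear model nor the greedy rule is responsible for Theorem 2.

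**Proposition 1.** *Suppose that Assumption 1 holds and $R''(p^*)<0$. Let $c_R=\min\{2b_-,\inf_{p\ne p^*}R'(p)/(p^*-p)\}>0$. If $k\ge b_+/c_R$, Algorithm 2 has $\mathbb E[\mathrm{Reg}(T)]=O(\sqrt T)$.*

*Proof.* In this proof, $L_i$ and $\ell_i$ are the noiseless versions of $\hat L_i$ and $\hat\ell_i$. The line $\ell_i$ is an average of chords, so $\beta_i\in[b_-,b_+]$ and its vertex $g_i$ is bounded. Let $Z_i$ be the coefficient vector of $\hat\ell_i-\ell_i$. The coefficients of $\hat L_i-L_i$ are martingale differences with variance $O(\sqrt i)$. Thus
$$\mathbb E\|Z_i\|^2\le(1-\eta_i)^2\,\mathbb E\|Z_{i-1}\|^2+C\eta_i^2\sqrt i,$$
and $\mathbb E\|Z_i\|^2=O(i^{-1/2})$ by induction. As in Lemma 3, $|x_i-\Pi(g_{i-1})|\le C\|Z_{i-1}\|$.

For $q=\Pi(g)$, the tangent of $\lambda$ at $q$ takes the value $\varphi(g)=R'(q)+2\lambda'(q)(g-q)$ at the point $2g$. It satisfies $c_R\le\varphi(g)/(p^*-g)\le C$ for $g\ne p^*$. Since $\ell_{i-1}(2g_{i-1})=0$,
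$$g_i-g_{i-1}=\frac{\eta_iL_i(2g_{i-1})}{2\beta_i}=\frac{\eta_i}{2\beta_i}\big\{\varphi(g_{i-1})+O(\|Z_{i-1}\|+\delta_i)\big\}.$$
For large $i$, the $L^2$ norm $v_i$ of $g_i-p^*$ therefore satisfies
$$v_i\le\{1-c_R\eta_i/(2b_+)\}v_{i-1}+Ci^{-5/4}.$$
As $kc_R/(2b_+)>1/4$, induction gives $v_i=O(i^{-1/4})$. The expected regret of stage $i$ is then $O(i^{-1/2})$. ∎

## 5 Examples

In each example, we take an interval $P$ on which demand is positive and which contains $p^*$ in its interior. Assumption 1 then holds.

For exponential demand $\lambda(p)=e^{c-bp}$, we have $\lambda\lambda''/(2\lambda'^2)=1/2$ everywhere. The condition of Besbes and Zeevi (2015) holds, so discarding old data gives regret $O(\sqrt T\log^2T)$. By Theorem 2, keeping the data gives $T^{1-o(1)}$.

For logit demand $\lambda(p)=1/(1+e^{bp-c})$, we have $\kappa=(1-2\lambda^*)/(2-2\lambda^*)$ with $\lambda^*=\lambda(p^*)$. If $\lambda^*>3/4$, the optimum is repelling for the tangent map, yet Theorem 1 shows that Algorithm 1 converges. Theorem 2 applies unless $\lambda^*=1/2$.

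For $\lambda(p)=1-p^2$, the jump map is explicit: $F(y)=(\sqrt{y^2+8}-y)/4$. Here $p^*=1/\sqrt3$, $\kappa=-1/2$ and $F'(p^*)=-1/5$. Near the optimum, each jump crosses $p^*$ and divides the error by about five.

## 6 Conclusion

We studied least-squares pricing with a linear model that is fitted to the full history of a nonlinear demand curve. The method is robust in its limit, since it finds the optimal price under weaker conditions than were known for its batch version. It is not robust in its rate. An arbitrarily small curvature at the optimum raises the exponent of the expected regret from $1/2$ to $1$.

The lower bound is asymptotic, and we did not optimize $c_0$. From a cold start, the event that we construct may have a very small probability. After a long history at a slightly suboptimal price, the same behavior has probability close to one. It would be useful to know whether it has probability one from a cold start under the usual $t^{-1/4}$ perturbations. The case of several products also deserves study, because the monotonicity in Lemma 4 is specific to one dimension.

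## References

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

J. Baek, V. F. Farias and F. Wu. Misspecified estimate-then-optimize leads to supra-competitive prices. arXiv:2605.16064, 2026.

M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

O. Besbes and A. Zeevi. On the (surprising) sufficiency of linear models for dynamic pricing with demand learning. *Management Science*, 61(4), 2015.

W. L. Cooper, T. Homem-de-Mello and A. J. Kleywegt. Learning and pricing with models that do not explicitly incorporate competition. *Operations Research*, 63(1), 2015.

E. W. Cope. Regret and convergence bounds for a class of continuum-armed bandit problems. *IEEE Transactions on Automatic Control*, 54(6), 2009.

A. V. den Boer and B. Zwart. Simultaneously learning and optimizing using controlled variance pricing. *Management Science*, 60(3), 2014.

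N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 62(5), 2014.

J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. *Annals of Mathematical Statistics*, 23(3), 1952.

T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Advances in Applied Mathematics*, 3(1), 1982.

B. Light and W. Wang. Conjectural variations in competitive dynamic pricing: A learning foundation via experimentation design and feedback structure. arXiv:2602.12888, 2026.

M. Nambiar, D. Simchi-Levi and H. Wang. Dynamic learning and pricing with model misspecification. *Management Science*, 65(11), 2019.

R. S. Sutton, D. McAllester, S. Singh and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.

# Supplementary Material

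Sections A, B and C contain the proofs of Lemmas 5, 6 and 7, respectively.

## A Proof of Lemma 5

We treat $x<p^*$. For $x>p^*$, the same proof applies with the directions of motion reversed.

Put $f_t=q_t-\bar p_t$. We will choose a small $\omega>0$, and then a small $v<\omega^2/16$. Since $J_t\to\infty$, we have $\gamma_t\to0$. By (2) and (5), there is $t_0$ such that for all $t\ge t_0$,
$$|w_t|\le\omega/2,\qquad\gamma_t\le1/2,\qquad|f_{t+1}-f_t|\le\omega .$$
Call $t\ge t_0$ *quiet* if $|\bar p_t-x|\le\omega$ and $V_t\le v$.

### A.1 Growth of $J_t$ during quiet intervals

Let $t$ be quiet with $|f_t|\le3\omega$. For small $\omega$ we have $q_t<p_h$, so $g_t\le q_t\le\bar p_t+3\omega$. By (2), $\beta_t\ge\bar\lambda_t/(\bar p_t+6\omega)$. The inequality $R'(x)>0$ means that $\lambda(x)/x>s(x,x)$. So we can fix $\omega$ such that, at all these times,
$$\beta_t-s(p_{t+1},\bar p_t)\ge\omega.\tag{A.1}$$

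Consider an interval $[i,j]$ of such times. Let $\Gamma=\sum\gamma_t$ and $E=\sum|e_t|/(t+1)$, with sums over $i\le t<j$. By Lemma 2 and the definition of $\gamma_t$,
$$\frac{e_t^2}{(t+1)^2}=\gamma_t\frac{V_{t+1}}t,\qquad\frac{V_{t+1}}t=V_t-V_{t+1}+\frac{t+1}t\gamma_tV_{t+1}.$$
The Cauchy–Schwarz inequality gives $E^2\le\Gamma(v+2v\Gamma)$, so $E\le2\sqrt v(1+\Gamma)$. By (5) and (A.1),
$$\beta_j-\beta_i\le-\omega\Gamma+C\sqrt v(1+\Gamma).$$
The left side is at least $-b_+$. For small $v$, it follows that $\Gamma\le\Gamma_0:=1+2b_+/\omega$. Hence $\beta_j\le\beta_i+C\sqrt v(1+\Gamma_0)$ and $|\bar p_j-\bar p_i|\le E\le2\sqrt v(1+\Gamma_0)$. We now use (2) and $\bar\lambda_t=\lambda(\bar p_t)+O(v)$. After decreasing $v$, we obtain
$$f_j\ge f_i-\omega/2,\qquad J_j\le e^{2\Gamma_0}J_i.\tag{A.2}$$

The steps of $f_t$ are at most $\omega$. So by (A.2), during an interval of quiet times, $f_t$ cannot cross $[\omega,2\omega]$ or $[-2\omega,-\omega]$ downward. Suppose that all times in $[i,j]$ are quiet and that $|f_i|,|f_j|\le\omega$. Then $|f_t|\le2\omega$ throughout $[i,j]$, and therefore
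$$J_j\le e^{2\Gamma_0}J_i.\tag{A.3}$$

### A.2 Construction of the limit path

Each $t\ge t_0$ with $|f_t|>\omega$ adds at least $\omega^2/8$ to $J$. If $m\ge t_0$ and $2m$ is quiet, then $J_{2m}<m\omega^2/8$. So some $i\in[m,2m)$ has $|f_i|\le\omega$. If all large times were quiet, (A.3) would then show that $J_t$ is bounded. Hence infinitely many times are not quiet.

Take $n_k\to\infty$ with $(\bar p_{n_k},V_{n_k})\to(x,0)$. Let $[m_k,n_k]$ be the longest interval of quiet times that ends at $n_k$. Then $m_k\to\infty$. Since $m_k-1$ is not quiet,
$$\sum_{i\le m_k}(p_i-x)^2\ge(m_k-1)v.\tag{A.4}$$
The same sum up to $n_k$ is $o(n_k)$, so $n_k/m_k\to\infty$.

Choose $i_k\in[m_k,2m_k)$ with $|f_{i_k}|\le\omega$, and let $j_k$ be the last time before $n_k$ with $|f_{j_k}|\le\omega$. Then $n_k-j_k\le1+8J_{n_k}/\omega^2=o(n_k)$. Hence $\bar p_{j_k}\to x$ and $j_k/m_k\to\infty$. By (A.3), for every fixed $\tau$ and large $k$,
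$$\sum_{i\le\tau m_k}(p_i-\bar p_{j_k})^2\le J_{j_k}\le2ve^{2\Gamma_0}m_k .$$

A limit path along $(m_k)$ therefore satisfies $\int(y-x)^2d\nu_\tau\le2ve^{2\Gamma_0}$ for all $\tau$. So $\nu_\tau/\tau$ converges to the point mass at $x$. By (A.4), $\nu_1$ is not concentrated at $x$. Thus the path is nonconstant and has endpoint $x$. ∎

## B Proof of Lemma 6

We work on $I=[b_-/2,2b_+]$, where $H_y(b)$ is jointly Lipschitz. Near $(y,b)=(p^*,b^*)$ the projection is inactive, and $H$ is continuously differentiable. Both partial derivatives of $s$ at $(p^*,p^*)$ equal $-\lambda''(p^*)/2$. Hence
$$H_{p^*}(b^*)=0,\qquad\partial_bH_{p^*}(b^*)=\kappa/2-1<0 .$$
The implicit function theorem gives a continuously differentiable zero $b_y$. The claimed bounds hold for $b$ in a fixed neighborhood of $b^*$ and $y$ close to $p^*$.

Suppose that $H_{p^*}(b)=0$, and let $x=X_{p^*}(b)$. The line through $(p^*,\lambda(p^*))$ with slope $-b$ then passes through $(x,\lambda(x))$. By (1), $R(x)\ge R(p^*)+b(x-p^*)^2$. So $x=p^*$ and $b=b^*$.

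Thus $b^*$ is the only zero of $H_{p^*}$ in $I$. This function is positive at the left end of $I$ and negative at the right end. By compactness, the bounds extend to the rest of $I$ when $y$ is close to $p^*$.

Finally, we differentiate $2F(y)=y+\lambda(y)/s(F(y),y)$ at $p^*$. This gives $2F'(p^*)=\kappa\{F'(p^*)+1\}$. ∎

## C Proof of Lemma 7

Let $n$ be stalled. Put $y=\bar p_n$, $d=|y-p^*|$, $z=F(y)$ and $\Delta=z-y$. In this section, $o(1)$ denotes a quantity that tends to zero with $d_0$, uniformly in the price sequence and in time. Constants may depend on $a$ and $K'$. By Lemma 6,
$$|z-p^*|=(2\zeta+o(1))d,\qquad d/C\le|\Delta|\le Cd .$$

We will use finitely many inequalities of the form $Cn^{-\epsilon}\le d^L$, where $C,\epsilon,L>0$ do not depend on $\theta'$ or $d_0$. Since $n^{-\theta'}\le d\le d_0$, all of them hold once $\theta'$ and $d_0$ are small. They remain true when $n$ is replaced by a later time.

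Let $M_t=t^{-1}\sum_{i\le t}(p_i-p^*)^2$. We prove the following statement.

**Claim.** *Either $M_t\ge\zeta^2d^2$ for all $t\ge n$, or there is a stalled time $N\ge n^{1/(1-\theta)}$ such that $|\bar p_N-p^*|\ge\zeta d$ and $M_t\ge\zeta^2d^2$ for $n\le t\le N$.*

The lemma follows by iterating the claim. If $k$ iterations are completed by time $T$, then $\log T\ge(1-\theta)^{-k}\log n$. Hence $M_T\ge\zeta^{2k+2}d^2\ge\zeta^2d^2(\log n/\log T)^{c_0}$.

### C.1 Before the jump

Let $\Lambda=d^{-6/h}$, and let $m\le\infty$ be the first $t>n$ with $V_t\ge\Lambda t^{-\theta}$. The increments of $J_t$ are bounded, so $V_t\le2\Lambda t^{-\theta}\le d^3$ for $n\le t\le m$. Applying the Cauchy–Schwarz inequality on each dyadic block of times gives
$$\sum_{n\le t<m}\frac{|e_t|}t\le C\sum_{j\ge0}\sqrt\Lambda\,(2^jn)^{-\theta/2}\le d^3.\tag{C.1}$$
Hence $|\bar p_t-y|\le d^3$ and $M_t\ge(d-d^3)^2\ge\zeta^2d^2$ for $n\le t\le m$. If $m=\infty$, the claim holds. From now on we assume $m<\infty$.

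### C.2 The jump

Let $m'$ be the last $t\in[n,m)$ with $V_t\le t^{-\theta}$. For $m'\le t\le m$ we have $V_t\ge t^{-\theta}/2$. Thus $\gamma_t=o(1)$, and $|w_t|\le d^3$ by (10). By (2), $p_{t+1}=X_y(\beta_t)+O(d^3)$ at these times. Equation (5) and Lemma 6 now give
$$|\beta_{t+1}-b_y|\le(1-h\gamma_t)|\beta_t-b_y|+C\gamma_td^3+C|e_t|/t .$$
Also, $\sum_{m'\le t<m}\gamma_t\ge\frac12\log(J_m/J_{m'})\ge\frac12\log\Lambda$. With (C.1), we obtain
$$|\beta_m-b_y|\le C\Lambda^{-h/2}+Cd^3=O(d^3).$$

So the coefficients of $\ell_m$ are within $O(d^3)$ of those of the chord between $y$ and $z$, whose vertex is $z$. Writing $r_t=\lambda(g_t)-\ell_t(g_t)$, we have
$$|g_m-z|+|\beta_m-b_y|+|r_m|=O(d^3).\tag{C.2}$$

### C.3 After the jump

Let $N=\lceil m^{1/(1-\theta)}\rceil\le m^{1+2\theta}$. For $m\le t\le N$ we have $V_t\ge J_m/N\ge m^{-3\theta}$. Since $a\ge8\theta$, (10) gives $|w_t|\le\bar w:=m^{-6\theta}$. Note that $N\bar w\le md^3$ and $\bar w\log N\le d^3$.

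We prove by induction that, for $m\le t\le N$,
$$|g_t-z|+|\beta_t-b_y|\le d^{3/2},\qquad\sum_{m<i\le t}|p_i-g_t|\le md^{3/2}.\tag{C.3}$$
The case $t=m$ follows from (C.2). Suppose that (C.3) holds up to some $t<N$, and let $m\le j\le t$.

**One step.** The vertex $g_j$ is interior, so $p_{j+1}=g_j+w_j$. We split sums at $i=m$ and use $J_m\le md^3$. For $x\in\{g_j,p_{j+1}\}$, this gives
$$\sum_{i\le j}(p_{j+1}-p_i)=(1+o(1))m\Delta,\qquad\sum_{i\le j}(p_{j+1}-p_i)(x-p_i)=(1+o(1))m\Delta^2.\tag{C.4}$$
In particular,
$$G_{j+1}\ge G_m+(j+1-m)m\Delta^2/2.\tag{C.5}$$

Put $\mu_j=1-G_j/G_{j+1}$. Then $\mu_j\le C/(j+1-m)$ and $\mu_j\le C/J_m\le d^4$. By (6), (7) and (C.4),
$$\beta_{j+1}-\beta_j=-(1+o(1))\frac{\rho_j\mu_j}\Delta,\qquad g_{j+1}-g_j=(1+o(1))\frac{p^*\rho_j\mu_j}{2b^*\Delta}.\tag{C.6}$$
Both increments are $O(d^3)$. Since $b_y=s(z,y)$, it follows that
$$\beta_{j+1}-s(g_j,g_{j+1})=s(z,y)-s(z,z)+o(d)=\lambda''(p^*)\Delta/2+o(d).$$
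We substitute this, together with (6), (C.4) and (C.6), into the identity
$$r_{j+1}=r_j-(\ell_{j+1}-\ell_j)(g_j)+\{\beta_{j+1}-s(g_j,g_{j+1})\}(g_{j+1}-g_j).$$
The result is
$$r_{j+1}=r_j-(1-\kappa/2+o(1))\rho_j\mu_j,\qquad\rho_j=r_j+O(\bar w).$$

**Decay of the residual.** Let $\chi=(3-\kappa^+)/4$, so that $1/2<\chi<\min(1,1-\kappa/2)$. Since $\mu_j=o(1)$,
$$|r_{j+1}|\le(1-\mu_j)^\chi|r_j|+C\mu_j\bar w .$$
Using $1-(1-\mu_j)^\chi\ge\chi\mu_j$ and (C.2), we conclude that
$$|\rho_j|\le Cd^3(G_m/G_j)^\chi+C\bar w\qquad(m\le j\le t).\tag{C.7}$$

**Closing the induction.** The inequality $1-(1-\mu_j)^\chi\ge\chi\mu_j$ also gives $\sum_j\mu_j(G_m/G_j)^\chi\le1/\chi$, by telescoping. Hence, by (C.6) and (C.7),
$$\sum_{j=m}^t\big(|g_{j+1}-g_j|+|\beta_{j+1}-\beta_j|\big)\le Cd^2+C\bar w\log N/d\le Cd^2 .$$
This proves the first part of (C.3) at time $t+1$. For the second part,
$$\sum_{m<i\le t+1}|p_i-g_{t+1}|\le N\bar w+\sum_{j=m}^t(j+1-m)|g_{j+1}-g_j|\le\frac{CN\bar w}d+Cd^2\sum_{j=m}^t\Big(\frac{G_m}{G_j}\Big)^\chi .$$
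We have $G_m\le2\Lambda m^{2-\theta}$. By (C.5), the last sum is at most
$$1+C\Lambda d^{-2}m^{(1-\theta)\chi}N^{1-\chi}\le1+C\Lambda d^{-2}m^{(1-\theta)\chi+(1-\chi)/(1-\theta)}.$$
The last exponent is below one exactly when $\theta<(2\chi-1)/\chi$. This holds because $\theta\le2\chi-1$ and $\chi<1$. So the sum is at most $m$, and
$$\sum_{m<i\le t+1}|p_i-g_{t+1}|\le Cmd^2\le md^{3/2}.$$
No constant depends on $t$, so the induction is complete.

### C.4 The next stalled time

By (C.3), every price $p_i$ with $m<i\le N$ equals $z+o(d)$, so $|p_i-p^*|\ge\zeta d$. Together with Section C.1, this gives $M_t\ge\zeta^2d^2$ for $n\le t\le N$. Moreover,
$$J_N\le\sum_{i\le N}(p_i-g_N)^2\le Cmd^2\le N^{1-\theta},\qquad\bar p_N=g_N+O(md/N)=z+o(d).$$
Thus $V_N\le N^{-\theta}$ and $\zeta d\le|\bar p_N-p^*|\le d\le d_0$. Finally, $N^{-\theta'}\le d^{1/(1-\theta)}\le\zeta d$ when $d_0$ is small. So $N$ is stalled, and the claim is proved. ∎
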